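# A short derivation of the optimality system for a linear unsteady fluid-structure interaction problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a box-constrained tracking problem for the Stokes and wave equations, coupled across a fixed Lipschitz interface, with smooth compatible initial data and finitely many space-dependent or time-dependent controls. Under the hypotheses of Failer, Meidner, and Vexler, we give a short proof of their optimality system and of the $H^1$ regularity of the optimal control. It rests on one energy estimate and on a time shift in the projection formula. Two of their assertions on function spaces need correction: the pressure need not have mean zero, and the highest regularity of the adjoint holds exactly under a terminal compatibility condition. An appendix shows that without this condition the adjoint equation still holds in the stated variational form.

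**Keywords** fluid-structure interaction, optimality system, regularity of optimal controls, contraction semigroup

**Mathematics Subject Classification** 49K20, 49N60, 74F10

## 1 Introduction

Gradient methods for the control of fluid-structure interaction (FSI) require an adjoint equation with the correct interface conditions. The basic unsteady model couples Stokes flow to a linear hyperbolic equation across a fixed interface. Weak and strong solutions of this model were constructed by Du, Gunzburger, Hou, and Lee [8]. Semigroup formulations can be found in [2, 4, 5] and, for Lipschitz domains, in [3]. First order conditions for tracking problems were studied by Sternberg [19] and, for a model with delay, by Peralta and Kunisch [18].

The work closest to ours is that of Failer, Meidner, and Vexler [9]. They introduced a symmetric monolithic formulation, for which the adjoint is again an FSI problem. Their main results, Theorems 3.3 and 3.4, give the optimality system and the regularity of the optimal control. The proof imports existence and regularity from [8] and transfers them to the symmetric formulation. For time-dependent controls, it then approximates the optimal control by smooth ones and passes to the limit in the adjoints.

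In this paper, we prove these two theorems directly. A single energy estimate, applied to the solution and to its time derivative, replaces both the imported theory and the transfer. The gradient formula holds at once for every control, so no approximation of controls is needed. Time regularity of the optimal control follows by comparing it with its own shift: the only term that is not known to be small has a favorable sign.

The symmetric formulation and the elliptic lifting of the force $g$ below are taken from [9], where the formulation is traced to Johnson [13]. Generation of the semigroup by a variational argument is known [2, 5], and we include a short proof. Difference quotients are a classical tool, and the use of strong convexity to obtain time regularity of optimal controls is familiar from Hager [12].

The problem is to minimize

$$J(q,u,v)=\frac{\gamma_f}{2}\int_I\|v-v_d\|_{L^2(\Omega_f)}^2\,dt+\frac{\gamma_s}{2}\int_I\|u-u_d\|_{L^2(\Omega_s)}^2\,dt+\frac\alpha2\|q\|_Q^2$$

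subject to $q_a\le q\le q_b$ and

$$\begin{aligned}
\rho_f\partial_tv-\nu\Delta v+\nabla p=Bq,\quad \operatorname{div}v&=0&&\text{in }\Omega_f\times I,\\
\rho_s\partial_{tt}u-\mu\Delta u&=Bq&&\text{in }\Omega_s\times I,\\
v=\partial_tu,\quad \nu\partial_{n_f}v-pn_f+\mu\partial_{n_s}u&=0&&\text{on }\Gamma_i\times I,
\end{aligned}\tag{1.1}$$

with $v=0$ on $\Gamma_f$, $u=0$ on $\Gamma_s$, and $(v,u,\partial_tu)(0)=(v_0,u_0,u_1)$.

Here $I=(0,T)$, and the bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is divided into disjoint Lipschitz domains $\Omega_f$ and $\Omega_s$ with outer normals $n_f,n_s$ and interface $\Gamma_i$. Their outer boundaries are $\Gamma_f$ and $\Gamma_s$, and $\Gamma_s$ has positive measure. The constants satisfy $\rho_f,\rho_s,\nu,\mu,\alpha>0$, $\gamma_f,\gamma_s\ge0$, and $-\infty\le q_a<q_b\le\infty$.

We refer throughout to the preprint version of [9]. Two of its assertions cannot be kept: that the pressure has mean zero, and that the adjoint velocity is Lipschitz in time for every admitted $v_d$. Remarks 2.1 and 3.2 give counterexamples. Neither correction changes the hypotheses or the equations of the two theorems.

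Section 2 treats the FSI problem, and Section 3 proves the main result, Theorem 3.1. The appendix uses finer tools. It is needed only for the integrability of the terms in the adjoint equation, and only for those $v_d$ for which the adjoint regularity asserted in [9] fails.

## 2 The linear FSI problem

We write $H,H_f,H_s$ for the spaces of $L^2$ vector fields on $\Omega,\Omega_f,\Omega_s$, with inner products $(\cdot,\cdot)$, $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$. Elements of $H_f$ and $H_s$ are extended by zero when necessary. The spaces $V_f$ and $V_s$ consist of the $H^1$ fields on $\Omega_f$ and $\Omega_s$ that vanish on $\Gamma_f$ and $\Gamma_s$, respectively. Further,

$$V=H_0^1(\Omega)^d,\qquad V_{\rm div}=\{\varphi\in V:\operatorname{div}\varphi=0\text{ in }\Omega_f\},\qquad L=L^2(\Omega_f),\qquad U=V_f\times H_s.$$

Thus $V\subset U\subset H\subset U^*=V_f^*\times H_s$. We abbreviate

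$$m(v,\varphi)=\rho_f(v,\varphi)_f+\rho_s(v,\varphi)_s,\quad a_f(v,\varphi)=\nu(\nabla v,\nabla\varphi)_f,\quad a_s(u,\psi)=\mu(\nabla u,\nabla\psi)_s.$$

### 2.1 Tools from the literature

Besides elementary functional analysis and Sobolev space calculus, Sections 2 and 3 use two textbook results.

**Proposition 2.1** ([6, Chapter 7]) *Let $A$ be a linear operator in a Hilbert space $X$ such that $(Ay,y)_X\ge0$ on $D(A)$ and $\mathrm{Id}+A$ is onto. Then $D(A)$ is dense, and $-A$ generates a strongly continuous contraction semigroup $S$. For $y_0\in D(A)$ and $F\in C^1(\bar I;X)$, the function $y(t)=S(t)y_0+\int_0^tS(t-\sigma)F(\sigma)\,d\sigma$ belongs to $C^1(\bar I;X)\cap C(\bar I;D(A))$ and solves $\partial_ty+Ay=F$.*

**Proposition 2.2** ([10, Section III.3]) *On a bounded Lipschitz domain, every $L^2$ function with mean zero is the divergence of an $H_0^1$ vector field.*

### 2.2 The symmetric weak formulation

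In the formulation of [9], $v$ denotes the velocity on all of $\Omega$. Given $f\in L^2(I;U^*)$, $g\in L^2(I;H_s)$, and an initial value $y_0$ for $(v,u)$, one requires almost everywhere in $I$ that

$$\begin{aligned}
m(\partial_tv,\varphi)+a_f(v,\varphi)+a_s(u,\varphi)-(p,\operatorname{div}\varphi)_f&=\langle f,\varphi\rangle&&\forall\varphi\in V,\\
a_s(v-\partial_tu,\psi)&=(g,\psi)_s&&\forall\psi\in V_s,\\
(\xi,\operatorname{div}v)_f&=0&&\forall\xi\in L.
\end{aligned}\tag{2.1}$$

Problem (1.1) corresponds to $f=Bq$ and $g=0$. We call a solution *strong* if

$$v\in H^1(I;H)\cap L^2(I;V),\qquad p\in L^2(I;L),\qquad u\in H^1(I;V_s).$$

For such triples, (2.1) is equivalent to the space-time form in [9], with test functions in $L^2(I;V)$, $L^2(I;V_s)$, and $L^2(I;L)$. A strong solution is *regular* if also $v\in W^{1,\infty}(I;H)\cap L^\infty(I;V)$ and $v|_{\Omega_f}\in H^1(I;V_f)$. This is the class of [9, Theorem 2.1].

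Let $Y=V_{\rm div}\times V_s$, and let $X$ be its closure in $H\times V_s$. For $y=(v,u)$ and $\phi=(\varphi,\psi)$, we equip $X$ with the inner product $(y,\phi)_X=m(v,\varphi)+a_s(u,\psi)$ and introduce the symmetric forms

$$[y,\phi]=m(v,\varphi)-a_s(u,\psi),\qquad b(y,\phi)=a_f(v,\varphi)+a_s(u,\varphi)+a_s(v,\psi).$$

With $y^-=(v,-u)$, we have

$$[\,\cdot\,,y^-]=(\,\cdot\,,y)_X,\qquad b(y,y^-)=a_f(v,v).\tag{2.2}$$

Adding the first two equations of (2.1) gives

$$[\partial_ty,\phi]+b(y,\phi)=\langle f,\varphi\rangle+(g,\psi)_s\qquad\forall\phi\in Y.\tag{2.3}$$

**Lemma 2.1** *If $y=(v,u)\in H^1(I;X)\cap L^2(I;Y)$ satisfies (2.3), then there is exactly one $p$ for which $(v,p,u)$ is a strong solution of (2.1).*

*Proof* By Proposition 2.2, the range of $\operatorname{div}:V\to L$ contains all functions with mean zero. It also contains a function with nonzero mean, since otherwise the indicator function of $\Omega_f$ would have zero gradient in the connected set $\Omega$. Hence this operator is onto, and its adjoint is an isomorphism from $L$ onto the annihilator of $V_{\rm div}$ in $V^*$. By (2.3), the functional $m(\partial_tv,\cdot)+a_f(v,\cdot)+a_s(u,\cdot)-f\in L^2(I;V^*)$ takes its values in that annihilator. ∎

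*Remark 2.1* The mean of $p$ is therefore determined by the first equation of (2.1) and cannot be normalized to zero as in [9]. For example, let $\Omega_f=\{|x|<1\}$ and $\Omega_s=\{1<|x|<2\}$ in $\mathbb R^2$. Then $v=0$, $p=-5\mu$, $u=x-4x/|x|^2$ is a stationary solution of (1.1) with $q=0$. It is optimal if $v_d=0$, $u_d=u$, and $q_a\le0\le q_b$.

A *weak solution* is a function $y\in L^2(I;X)$ such that, for almost all $t$, we have $\int_0^ty\,d\sigma\in Y$ and

$$[y(t)-y_0,\phi]+b\Big(\int_0^ty\,d\sigma,\phi\Big)=\int_0^t\big(\langle f,\varphi\rangle+(g,\psi)_s\big)\,d\sigma\qquad\forall\phi\in Y.\tag{2.4}$$

For $g=0$, this says that $u=u_0+\int_0^tv|_{\Omega_s}\,d\sigma$ and that the momentum equation, incompressibility, and the kinematic coupling hold after integration in time. In particular, the energy solution that defines the state in [9] is a weak solution.

We define an operator $A$ and, for $f\in H$ and $g\in H_s$, an element $E(f,g)\in X$ by

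$$[Ay,\phi]=b(y,\phi),\qquad [E(f,g),\phi]=(f,\varphi)+(g,\psi)_s\qquad\forall\phi\in Y.$$

The domain $D(A)$ consists of those $y\in Y$ for which $a_f(v,\cdot)+a_s(u,\cdot)$ is continuous on $V_{\rm div}$ in the norm of $H$. Note that $E(0,g)=(0,\tilde u)$, where $a_s(\tilde u,\psi)=-(g,\psi)_s$ for all $\psi\in V_s$. Consequently,

$$E(0,g)\in Y,\qquad b(E(0,g),\phi)=-(g,\varphi)_s.\tag{2.5}$$

**Lemma 2.2** *The operator $-A$ generates a contraction semigroup $S$ on $X$, and $[S(t)y,\phi]=[y,S(t)\phi]$ for all $y,\phi\in X$.*

*Proof* By (2.2), $(Ay,y)_X=a_f(v,v)\ge0$. Given $F=(F^v,F^u)\in X$, the Lax–Milgram lemma yields $v\in V_{\rm div}$ with

$$(m+a_f+a_s)(v,\varphi)=m(F^v,\varphi)-a_s(F^u,\varphi)\qquad\forall\varphi\in V_{\rm div}.$$

Then $y=(v,v|_{\Omega_s}+F^u)$ solves $y+Ay=F$, so Proposition 2.1 applies. For $y,\phi\in D(A)$, the derivative of $\sigma\mapsto[S(\sigma)y,S(t-\sigma)\phi]$ vanishes because $b$ is symmetric. The identity follows by density. ∎

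**Theorem 2.1** *Let $y_0\in X$, $f\in L^2(I;U^*)$, and $g\in L^2(I;H_s)$.*

*a) There is a unique weak solution $y=(v,u)$. It satisfies $\int_0^\cdot v\,d\sigma\in C(\bar I;V)$ and*

$$\|y\|_{C(\bar I;X)}+\|v\|_{L^2(I;U)}\le C\big(\|y_0\|_X+\|f\|_{L^2(I;U^*)}+\|g\|_{L^2(I;H_s)}\big).\tag{2.6}$$

*If $f\in L^2(I;H)$, then*

$$y(t)=S(t)y_0+\int_0^tS(t-\sigma)E(f(\sigma),g(\sigma))\,d\sigma.\tag{2.7}$$

*b) Let $y_0\in D(A)$ and $f\in H^1(I;U^*)$. Then $y$ is part of a regular solution if and only if*

$$|\langle f(0),\varphi\rangle|\le C\|\varphi\|_H\qquad\forall\varphi\in V_{\rm div}.\tag{2.8}$$

*Proof* a) Suppose first that $y_0\in D(A)$, $f\in C^1(\bar I;H)$, and $g\in C^1(\bar I;H_s)$. Then (2.7) solves (2.3), and testing with $y^-$ gives

$$\tfrac12\tfrac{d}{dt}\|y\|_X^2+a_f(v,v)=\langle f,v\rangle-(g,u)_s.$$

Since $\|v\|_U^2\le C(\|y\|_X^2+a_f(v,v))$, the inequalities of Young and Gronwall imply (2.6). This estimate also controls $\int_0^\cdot v\,d\sigma$ in $C(\bar I;V)$, because $v=\partial_tu-\tilde u$ on $\Omega_s$. Such data are dense, so we obtain the general case by passing to the limit in (2.4), (2.6), and, for $f\in L^2(I;H)$, in (2.7).

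If the data vanish, the primitive $\eta$ of a weak solution satisfies $[\partial_t\eta,\phi]+b(\eta,\phi)=0$. Testing with $\eta^-$ gives $\eta=0$, which proves uniqueness.

b) Assume (2.8). Then there is $w_0\in X$ with $[w_0,\phi]=\langle f(0),\varphi\rangle-b(y_0,\phi)$ for all $\phi\in Y$. Let $w$ be the weak solution with initial value $w_0$ and forces $(\partial_tf+g,0)$, and put

$$\tilde y(t)=y_0+\int_0^t\big(w+E(0,g)\big)\,d\sigma\in Y.$$

By (2.5), equation (2.4) for $w$ reads

$$[w,\phi]+b(\tilde y,\phi)=\langle f,\varphi\rangle\qquad\forall\phi\in Y.$$

Adding $[E(0,g),\phi]=(g,\psi)_s$ shows that $\tilde y$ solves (2.3), whence $\tilde y=y$. Choosing $\varphi=0$ identifies the second component of $w$, so that $w=(\partial_tv,v|_{\Omega_s})$. Thus (2.6) for $w$ is the required regularity, and Lemma 2.1 supplies the pressure.

Conversely, a regular solution satisfies $|\langle f(t),\varphi\rangle-a_f(v(t),\varphi)-a_s(u(t),\varphi)|\le C\|\varphi\|_H$ for $\varphi\in V_{\rm div}$ and almost all $t$. The left-hand side is continuous in $t$. Letting $t\to0$ and using $y_0\in D(A)$ gives (2.8). ∎

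## 3 The optimal control problem

From now on, we make the assumptions of [9].

**(A1)** $u_0\in V_s\cap H^2(\Omega_s)^d$, $u_1\in V_s$, and $v_0\in V_f\cap H^2(\Omega_f)^d$ with $\operatorname{div}v_0=0$. On $\Gamma_i$, we have $v_0=u_1$ and $\nu\partial_{n_f}v_0-p_0n_f+\mu\partial_{n_s}u_0=0$ for some $p_0\in H^1(\Omega_f)$.

**(A2)** $v_d\in H^1(I;V_f^*)\cap L^2(I;H_f)$ and $u_d\in L^2(I;H_s)$.

Let $v^0\in V_{\rm div}$ equal $v_0$ on $\Omega_f$ and $u_1$ on $\Omega_s$, and set $y_0=(v^0,u_0)$. Green's formula gives

$$a_f(v^0,\varphi)+a_s(u_0,\varphi)=(\nabla p_0-\nu\Delta v_0,\varphi)_f-\mu(\Delta u_0,\varphi)_s\qquad\forall\varphi\in V_{\rm div},$$

so $y_0\in D(A)$.

### 3.1 Existence of a unique optimal control

There are two choices for the bounded operator $B:Q\to L^2(I;H)$.

**Configuration C1** Here $Q=H^N$. Given $g_f^i,g_s^i\in H^1(I)$, we set $Bq=\sum_ig_f^i(t)q^i(x)$ on $\Omega_f$ and $Bq=\sum_ig_s^i(t)q^i(x)$ on $\Omega_s$.

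**Configuration C2** Here $Q=L^2(I)^N$ and $Bq=\sum_iq^i(t)h^i(x)$. We allow any $h^i\in H$, while [9] takes $h^i\in V_{\rm div}$.

In both cases, $Q_{ad}$ is the set of controls with all components in $[q_a,q_b]$ almost everywhere. The projection onto $Q_{ad}$ is the componentwise truncation $P(r)=\max(q_a,\min(q_b,r))$.

The state $y(q)=(v(q),u(q))$ is the weak solution with initial value $y_0$ and forces $(Bq,0)$. By (2.7), it is affine and continuous in $q$. Hence $j(q)=J(q,u(q),v(q))$ is continuous and strongly convex. It has a unique minimizer $\bar q$ on the nonempty closed convex set $Q_{ad}$, characterized by

$$j'(\bar q)(q-\bar q)\ge0\qquad\forall q\in Q_{ad}.\tag{3.1}$$

### 3.2 Optimality conditions

#### 3.2.1 The adjoint equation

For $q\in Q$, put $e_f=\gamma_f(v(q)|_{\Omega_f}-v_d)$ and $e_s=\gamma_s(u(q)-u_d)$. The adjoint equation of [9] is

$$\begin{aligned}
-m(\partial_tz^v,\varphi)+a_f(z^v,\varphi)+a_s(z^u,\varphi)+(z^p,\operatorname{div}\varphi)_f&=(e_f,\varphi)_f&&\forall\varphi\in V,\\
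a_s(z^v+\partial_tz^u,\psi)&=(e_s,\psi)_s&&\forall\psi\in V_s,\\
(\xi,\operatorname{div}z^v)_f&=0&&\forall\xi\in L,
\end{aligned}\tag{3.2}$$

with $z^v(T)=0$ and $z^u(T)=0$. The substitution $t\mapsto T-t$ turns it into (2.1) for $(z^v,-z^p,z^u)$, and we use the same notions of solution. For every $q\in Q$, Theorem 2.1 a) provides the weak solution

$$z(t)=(z^v,z^u)(t)=\int_t^TS(\sigma-t)E(e_f(\sigma),e_s(\sigma))\,d\sigma.$$

By Lemma 2.2, every $h\in H$ satisfies

$$(h,z^v(t))=[E(h,0),z(t)]=\int_t^T\big[E(e_f(\sigma),e_s(\sigma)),\,S(\sigma-t)E(h,0)\big]\,d\sigma.\tag{3.3}$$

**Lemma 3.1** *The gradient of $j$ at $q\in Q$ is $B^*z^v+\alpha q$. If $\bar z$ is the adjoint belonging to $\bar q$, then*

$$\bar q=P\big(-\alpha^{-1}B^*\bar z^v\big).\tag{3.4}$$

*Proof* Let $\delta q\in Q$ and $(\delta v,\delta u)=y(q+\delta q)-y(q)$. Take $h=(B\delta q)(t)$ in (3.3) and integrate over $t$. Fubini's theorem and (2.7) give

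$$\int_I(B\delta q,z^v)\,dt=\int_I\big((e_f,\delta v)_f+(e_s,\delta u)_s\big)\,d\sigma=j'(q)(\delta q)-\alpha(q,\delta q)_Q.$$

Now (3.1) is the variational characterization of the projection in (3.4). ∎

#### 3.2.2 Space-dependent controls (Configuration C1)

**Lemma 3.2** *In configuration C1, $\bar q^i|_{\Omega_f}\in H^1(\Omega_f)^d$ and $\bar q^i|_{\Omega_s}\in H^1(\Omega_s)^d$ for all $i$.*

*Proof* By Theorem 2.1 a), $Z(t)=\int_t^T\bar z^v\,d\sigma$ belongs to $C(\bar I;V)$. For $\theta\in H^1(I)$, it follows that

$$\int_I\theta\bar z^v\,dt=\theta(0)Z(0)+\int_I\theta'Z\,dt\in V.$$

On the two subdomains, $(B^*\bar z^v)^i$ is this integral with $\theta=g_f^i$ and $\theta=g_s^i$, respectively. Truncation preserves $H^1$, so (3.4) proves the claim. ∎

#### 3.2.3 Time-dependent controls (Configuration C2)

**Lemma 3.3** *In configuration C2, $\bar q\in H^1(I)^N$.*

*Proof* Let $k_i(t)=(k_i^v,k_i^u)(t)=S(t)E(h^i,0)$ for $t\ge0$, and $k_i(t)=0$ for $t<0$. These functions are bounded in $X$. Write $c(y,\phi)=\gamma_f(v,\varphi)_f+\gamma_s(u,\psi)_s$. Inserting (2.7) into (3.3), we find $B^*\bar z^v=r_0+K\bar q$, where

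$$r_0^i(t)=\int_t^T\big((e_f^0(\sigma),k_i^v(\sigma-t))_f+(e_s^0(\sigma),k_i^u(\sigma-t))_s\big)\,d\sigma,$$

$$(Kq)(t)=\int_I\kappa(t,t')q(t')\,dt',\qquad\kappa_{il}(t,t')=\int_Ic\big(k_i(\sigma-t),k_l(\sigma-t')\big)\,d\sigma.$$

Here $e_f^0,e_s^0$ are the residuals of the uncontrolled state $S(\cdot)y_0\in C^1(\bar I;X)$.

After reflection in time, $r_0^i$ is a sum of two convolutions, each with one factor in $H^1$ and one in $L^2$. Indeed, (A2) gives $e_f^0\in H^1(I;V_f^*)$ and $e_s^0\in L^2(I;H_s)$. Theorem 2.1 a) gives $k_i^v|_{\Omega_f}\in L^2(I;V_f)$ and $\partial_tk_i^u=k_i^v|_{\Omega_s}\in L^2(I;H_s)$. Hence $r_0\in H^1(I)^N$.

The kernel $\kappa$ is bounded, so (3.4) shows that $\bar q$ is bounded. Since $\kappa$ is a Gram kernel for the nonnegative form $c$, the operator $K$ is positive semidefinite. Moreover, for $0<\tau<T$ and $t,t'\in(0,T-\tau)$, shifting both arguments by $\tau$ merely removes $(T-\tau,T)$ from the integral defining $\kappa$. Thus

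$$|\kappa(t+\tau,t'+\tau)-\kappa(t,t')|\le C\tau.$$

Let $\delta_\tau(t)=\bar q(t+\tau)-\bar q(t)$ on $(0,T-\tau)$, and $\delta_\tau=0$ elsewhere. The bounds on $\kappa$ and $\bar q$ give, uniformly for $t\in(0,T-\tau)$,

$$\begin{aligned}
(K\bar q)(t+\tau)&=\int_0^{T-\tau}\kappa(t,t')\bar q(t'+\tau)\,dt'+O(\tau),\\
(K\bar q)(t)&=\int_0^{T-\tau}\kappa(t,t')\bar q(t')\,dt'+O(\tau).
\end{aligned}$$

The difference is $(K\delta_\tau)(t)+O(\tau)$. Also, $\|r_0(\cdot+\tau)-r_0\|_{L^2(0,T-\tau)}\le C\tau$.

Now apply the inequality $|Px-Px'|^2\le(Px-Px')\cdot(x-x')$ to (3.4) at the times $t+\tau$ and $t$. Integration over $(0,T-\tau)$ yields

$$\alpha\|\delta_\tau\|_Q^2\le-(K\delta_\tau,\delta_\tau)_Q+C\tau\|\delta_\tau\|_Q\le C\tau\|\delta_\tau\|_Q.$$

The difference quotients of $\bar q$ are therefore bounded in $L^2$, that is, $\bar q\in H^1(I)^N$. ∎

*Remark 3.1* In [9, Lemma 3.5], the derivative of $(h^i,z^v)$ is bounded by testing (3.2) with $h^i$. That test controls the derivative of $m(z^v,h^i)$, which suffices when $\rho_f=\rho_s$. The argument above needs no relation between the densities.

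#### 3.2.4 The optimality system

The following theorem contains Theorems 3.3 and 3.4 of [9], with pressures in $L^2(\Omega_f)$.

**Theorem 3.1** *Assume (A1) and (A2), and let $\bar q$ be the optimal control in configuration C1 or C2.*

1. *The optimal state is part of a unique regular solution $(\bar v,\bar p,\bar u)$ of (2.1) with $f=B\bar q$, $g=0$, and initial value $y_0$.*

2. *The optimal adjoint is part of a unique strong solution $(\bar z^v,\bar z^p,\bar z^u)$ of (3.2), with $e_f=\gamma_f(\bar v-v_d)$, $e_s=\gamma_s(\bar u-u_d)$, and zero terminal values. This solution is regular if and only if*
$$\gamma_f|\langle v_d(T),\varphi\rangle|\le C\|\varphi\|_H\qquad\forall\varphi\in V_{\rm div}.\tag{3.5}$$
*In particular, it is regular if $v_d(T)\in H_f$.*

3. *In configuration C1, for $i=1,\dots,N$,*
$$\bar q^i|_{\Omega_f}=P\Big(-\frac1\alpha\int_Ig_f^i\bar z^v\,dt\Big)\in H^1(\Omega_f)^d,\qquad\bar q^i|_{\Omega_s}=P\Big(-\frac1\alpha\int_Ig_s^i\bar z^v\,dt\Big)\in H^1(\Omega_s)^d.$$
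*In configuration C2, for $i=1,\dots,N$,*
$$\bar q^i=P\Big(-\frac1\alpha\int_\Omega h^i\cdot\bar z^v\,dx\Big)\in H^1(I).$$

*Proof* Lemmas 3.1–3.3 give the third assertion. In both configurations, we now have $B\bar q\in H^1(I;H)$, so Theorem 2.1 b) gives the first.

In particular, $\bar v\in H^1(I;H)$. Hence $e_f\in H^1(I;V_f^*)\cap L^2(I;H_f)$ and $e_s\in L^2(I;H_s)$, and Theorem 2.1 b) applies to the time-reversed adjoint. As $\bar v(T)\in H$, condition (2.8) becomes (3.5). If (3.5) fails, Proposition A.1 shows that the adjoint is still strong. Uniqueness follows from Theorem 2.1 a) and Lemma 2.1. ∎

*Remark 3.2* Condition (3.5) does not follow from (A2) when $\gamma_f>0$. Choose an $H_f$-orthonormal sequence of divergence-free fields $\varphi_n\in C_c^\infty(\Omega_f)^d$. The embedding $H_f\subset V_f^*$ is compact, so after passing to a subsequence we have $\|\varphi_n\|_{V_f^*}\le2^{-n}$. The series

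$$v_d(t)=\sum_{n\ge1}e^{-2^n(T-t)}\varphi_n$$

converges in $H^1(I;V_f^*)\cap L^2(I;H_f)$, and $\langle v_d(T),\varphi_n\rangle=1$ for all $n$. Testing with $\varphi_1+\dots+\varphi_n$ contradicts (3.5). Thus the regularity asserted in [9, Theorem 3.2] fails for this $v_d$.

## Appendix: Incompatible fluid forces

We show that strong solutions exist without (2.8). The idea is the hidden boundary regularity of the wave equation [15], which was applied to FSI in [5]. Related frequency-explicit estimates on Lipschitz domains are developed in [1].

Let $\Sigma=\partial\Omega_s$, $n=n_s$, and $|\cdot|_r=\|\cdot\|_{H^r(\Sigma)}$. We use two further classical results.

- **Rellich–Nečas identity** ([17, Chapter 5], [16, Theorem 4.24], [7, Lemma 4.7]). Let $w\in H^1(\Omega_s)$ be real, with $\Delta w\in L^2(\Omega_s)$ and trace in $H^1(\Sigma)$. Then $\partial_nw\in L^2(\Sigma)$, and every smooth vector field $\beta$ satisfies
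$$\int_\Sigma\Big((\beta\cdot n)\big(|\partial_nw|^2-|\nabla_\Sigma w|^2\big)+2(\beta\cdot\nabla_\Sigma w)\partial_nw\Big)=\int_{\Omega_s}\Big(2(\beta\cdot\nabla w)\Delta w+2\nabla w\cdot(D\beta)\nabla w-|\nabla w|^2\operatorname{div}\beta\Big).$$

- **Heinz–Kato inequality** [14]. Let $\Theta$ be positive and self-adjoint. If $\|\Lambda x\|\le\|\Theta x\|$ and $\|\Lambda^*x\|\le\|\Theta x\|$ on $D(\Theta)$, then $|(\Lambda x,x)|\le\|\Theta^{1/2}x\|^2$ there.

From here on, all spaces are complexified and all forms are sesquilinear.

**Lemma A.1** *Let $\operatorname{Re}\lambda=1$ and $\varrho=\rho_s/\mu$. If $w\in H^1(\Omega_s)$ solves $\Delta w=\varrho\lambda^2w$, then, with $C$ independent of $\lambda$,*

$$\big|\varrho\lambda^2\|w\|_s^2+\|\nabla w\|_s^2\big|\le C\big(|w|_{1/2}^2+|\lambda|\,|w|_0^2\big).$$

*Proof* Suppose first that the trace of $w$ lies in $H^1(\Sigma)$. Green's formula gives $\int_\Sigma\partial_nw\,\bar w=\varrho\lambda^2\|w\|_s^2+\|\nabla w\|_s^2$. Multiplying by $\bar\lambda$ and taking real parts, we get

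$$\mathcal E:=\varrho|\lambda|^2\|w\|_s^2+\|\nabla w\|_s^2\le|\lambda|\,|w|_0|\partial_nw|_0.$$

Choose a smooth $\beta$ with $\beta\cdot n\ge2$ on $\Sigma$ [11, Lemma 1.5.1.9]. Add the Rellich identities for the real and imaginary parts of $w$. The term containing $\Delta w$ is $\varrho$ times the integral of

$$2\operatorname{Re}(\lambda^2w\,\beta\cdot\nabla\bar w)=\operatorname{Re}(\lambda^2)\,\beta\cdot\nabla|w|^2-2\operatorname{Im}(\lambda^2)\operatorname{Im}(w\,\beta\cdot\nabla\bar w).$$

Integrate the first summand by parts, and use $|\operatorname{Im}\lambda^2|\le2|\lambda|$ in the second. This gives $|\partial_nw|_0^2\le C(|w|_1^2+|\lambda|^2|w|_0^2+\mathcal E)$. The bound on $\mathcal E$ then yields

$$|\partial_nw|_0\le C\big(|w|_1+|\lambda|\,|w|_0\big).$$

The Dirichlet problem for $\Delta w=\varrho\lambda^2w$ is well posed, since its form is coercive after multiplication by $\bar\lambda$. The last estimate thus bounds the Dirichlet-to-Neumann map $\Lambda_\lambda$. It also bounds $\Lambda_\lambda^*$, which equals $\Lambda_{\bar\lambda}$ on $H^1(\Sigma)$ by Green's formula.

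Let $\Theta_0$ be the positive self-adjoint operator in $L^2(\Sigma)$ with domain $H^1(\Sigma)$ and $|\Theta_0x|_0=|x|_1$. Then $D(\Theta_0^{1/2})=H^{1/2}(\Sigma)$ [16, Appendix B]. The Heinz–Kato inequality with $\Theta=C(\Theta_0+|\lambda|)$ proves the claim for traces in $H^1(\Sigma)$. These are dense in $H^{1/2}(\Sigma)$. ∎

**Proposition A.1** *Let $y_0=0$, $f\in H^1(I;V_f^*)\cap L^2(I;H_f)$, and $g\in L^2(I;H_s)$. Then the weak solution is part of a strong solution of (2.1).*

*Proof* By Theorem 2.1 b) and linearity, we may assume $g=0$. Extend $f$ to $(0,\infty)$ by reflection at $T$ and a cutoff, and extend $y$ by (2.7). For $\lambda=1+\mathrm i\omega$, the Laplace transforms satisfy $(\lambda+A)\hat y=E(\hat f,0)$. With $w=\lambda\hat v\in V_{\rm div}$, this means that $\lambda\hat y=(w,\lambda^{-1}w|_{\Omega_s})$ and

$$\lambda m(w,\varphi)+a_f(w,\varphi)+\lambda^{-1}a_s(w,\varphi)=\langle f(0)+\widehat{\partial_tf},\varphi\rangle\qquad\forall\varphi\in V_{\rm div}.\tag{A.1}$$

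In particular, $\Delta w=\varrho\lambda^2w$ in $\Omega_s$. For $|\omega|\ge1$, put

$$\varepsilon=|\omega|^{-1/2},\qquad M^2=\rho_f|\lambda|\,\|w\|_f^2+a_f(w,w),\qquad\zeta=\rho_s\lambda\|w\|_s^2+\lambda^{-1}a_s(w,w).$$

Then $\|w\|_f\le C\varepsilon M$ and $\|w\|_{V_f}\le CM$. Extend $w$ by zero outside $\Omega$, and take its trace on $\Sigma$ from the exterior of $\Omega_s$. The trace inequalities give

$$|w|_{1/2}\le CM,\qquad|w|_0^2\le C\|w\|_f\|w\|_{V_f}\le C\varepsilon M^2.$$

Lemma A.1, applied to each component, now shows that $|\zeta|\le C\varepsilon M^2$.

Choose $\varphi=w$ in (A.1). The two fluid terms have a sum of modulus at least $M^2/\sqrt2$, so $\zeta$ can be absorbed for large $|\omega|$. Writing $f(0)=f(\varepsilon)-\int_0^\varepsilon\partial_tf\,dt$, we obtain for almost all such $\omega$

$$M\le C\big(\varepsilon\chi(\varepsilon)+\|\widehat{\partial_tf}\|_{V_f^*}\big),\qquad\chi(\varepsilon)=\|f(\varepsilon)\|_f+\frac1\varepsilon\int_0^\varepsilon\|\partial_tf\|_{V_f^*}\,dt.$$

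By Hardy's inequality, $\chi\in L^2(0,\infty)$. Therefore

$$\|\lambda\hat y\|_X^2=\rho_f\|w\|_f^2+\operatorname{Re}\zeta\le C\varepsilon M^2\le C\big(\varepsilon^3\chi(\varepsilon)^2+\|\widehat{\partial_tf}\|_{V_f^*}^2\big).$$

The right-hand side is integrable in $\omega$, by $|d\omega|=2\varepsilon^{-3}|d\varepsilon|$ and Plancherel's theorem. For bounded $\omega$, the function $\lambda\hat y$ is bounded.

Hence $\lambda\hat y$ and $A\hat y=E(\hat f,0)-\lambda\hat y$ are square integrable in $\omega$. Plancherel's theorem gives $y\in H^1(I;X)\cap L^2(I;D(A))$. The inclusion $D(A)\subset Y$ is continuous by the closed graph theorem. Differentiating (2.4) thus yields (2.3), and Lemma 2.1 supplies the pressure. ∎
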